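# Convergence of Adaptive Data Debiasing through Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yang, Liu and Naghizadeh states that their `active debiasing` algorithm, which learns from censored feedback by bounded exploration, recovers the unknown parameter of a unimodal distribution. We show that this statement is false as printed, and we give a short proof of a corrected version. The correction strengthens the shape assumption, keeps the exploration window from collapsing, and lets the batches grow. It covers Gaussian and Beta families at every reference percentile, and symmetric unimodal families at the median. One convexity inequality places the noiseless update between the current estimate and the truth, and a linear recursion then gives convergence. No martingale theory or asymptotic normality is needed.

## 1 Introduction

A lender learns whether an applicant repays only if it grants the loan. A decision rule trained on biased data can therefore exclude the observations that would correct it. Yang, Liu and Naghizadeh [1] address this by occasionally admitting applicants below the decision threshold, down to a lower bound, and re-estimating a percentile of the score distribution from each new batch.

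Their main result [1, Theorem 3] assumes unimodal distributions with one unknown parameter, positive exploration probabilities, and a threshold that always lies between the two labels' estimates. It concludes that **(a)** each update moves in the direction of the true parameter in expectation, and **(b)** the estimates converge to that parameter.

Both conclusions can fail under these hypotheses. **We therefore do not prove the printed statement.** We refute it, and prove a corrected statement by a simpler argument.

**Our approach.** We measure each estimate by its percentile under the *true* distribution. On this scale, the update is a convex combination of the two ends of the exploration window, weighted by a uniform order statistic. Convexity shows that, without noise, the update moves toward the truth and never passes it. The noise has a tail bound that depends on neither the window nor the distribution, so the adaptive choice of windows causes no difficulty.

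**Summary of findings and contributions.**

1. *Limits of the printed statement.* A unimodal instance violates both (a) and (b) (Proposition 1). The expectation in (a) can move the wrong way even for Gaussians (Proposition 2), and constant batch sizes prevent convergence (Proposition 3).
2. *A short proof of the corrected statement.* Theorem 1 gives the direction of the update and convergence. One argument handles both labels, both update rules of [1], and any fairness constraint.
3. *Scope of the correction.* For location families, our likelihood ratio assumption is necessary, up to strictness, for a guarantee at all percentiles. Under it, any superlogarithmic batch growth suffices (Proposition 4).

**Related work.** The closest argument is that of [1], whose approach is retained in the extended version [2, Theorem 2]. It derives the density of a truncated sample median, invokes its asymptotic normality, splits the estimates into two subsequences, and applies Doob's convergence theorem. We use none of these steps, and we know of no other proof or earlier correction.

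Our ingredients are classical. The link between likelihood ratio order and convexity of $F\circ\hat F^{-1}$ is due to Lehmann and Rojo [3]; see also Dümbgen and Mösching [4, Corollary 8]. The behavior of this order under truncation is studied by Whitt [5]. We reprove the parts we need. Treating a batch iteration as a population contraction plus sampling error is also standard, as in the analysis of EM by Balakrishnan, Wainwright and Yu [6].

## 2 Model and Preliminaries

**The environment.** Agents arrive i.i.d., each with a score $x$ in an open interval $\mathcal X\subseteq\mathbb R$ and a label $y\in\{0,1\}$. Label $y$ has proportion $\pi^y>0$, score density $f^y$, and cdf $F^y$. The firm sees a label only if it admits the agent. Demographic groups are updated separately, so we consider one group.

**Quantifying bias.** In round $t=0,1,\dots$, the firm holds estimates $\hat f^y_t$ with cdfs $\hat F^y_t$. It fixes a reference level $\alpha^y\in(0,1)$ for each label. We drop $y$ when discussing a single label.

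**Assumption 1.** The true and estimated densities belong to a family $\{f_w\}_{w\in\mathcal X}$ indexed by its $\alpha$-quantile, so that $F_w(w)=\alpha$. We write $f=f_\omega$ and $\hat f_t=f_{\hat\omega_t}$.

This is the single-parameter setting of [1]. Debiasing means $\hat\omega_t\to\omega$.

**Choice of threshold.** The threshold $\theta_t$ minimizes the estimated error

$$\pi^1\hat F^1_t(\theta)+\pi^0\bigl(1-\hat F^0_t(\theta)\bigr),\tag{1}$$

possibly jointly across groups under a fairness constraint. Our counterexamples use the unconstrained minimizer. Our positive results allow any threshold determined by the past.

## 3 The `Active Debiasing` Algorithm

Two update rules appear in [1]. They differ in the window from which data are used.

**Definition 1.** Let the bounds $\mathrm{LB}_t$ and $\mathrm{UB}_t$, assumed to exist and be finite when used, satisfy

$$\hat F^0_t(\mathrm{LB}_t)=2\alpha^0-\hat F^0_t(\theta_t),\qquad \hat F^1_t(\mathrm{UB}_t)=2\alpha^1-\hat F^1_t(\mathrm{LB}_t).$$

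A label's *window* $[L_t,U_t]$ is given by one of the following rules.

- *Tail rule:* $[\mathrm{LB}_t,\infty)$, as in the pseudo-code of [1].
- *Median rule:* $[\mathrm{LB}_t,\theta_t]$ for label 0, as in the text and proof of [1], and $[\mathrm{LB}_t,\mathrm{UB}_t]$ for label 1, with the upper bound taken from its appendix.

Put $a_t=\hat F_t(L_t)$ and $b_t=\hat F_t(U_t)$. The window's *margin* is $\kappa_t=\min(\alpha-a_t,\,b_t-\alpha)$. When $\kappa_t>0$, its *level* $p_t\in[\kappa_t,1-\kappa_t]$ is defined by

$$\alpha=(1-p_t)a_t+p_tb_t.\tag{2}$$

The median rule has $p_t=1/2$. The hypothesis $\hat\omega^0_t\le\theta_t\le\hat\omega^1_t$ of [1] gives $\kappa_t\ge0$ for both labels.

> **Algorithm 1 (`active debiasing` [1]).** Fix exploration probabilities $\epsilon_t>0$ and deterministic batch sizes $n_t$. In round $t$:
>
> **Step I: Collect data.** Admit agents with $x\ge\theta_t$, and retain each for the update with probability $\epsilon_t$. Admit and retain agents with $\mathrm{LB}_t\le x<\theta_t$ with probability $\epsilon_t$. A label's batch consists of its first $n_t$ retained scores in its window.
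>
> **Step II: Update.** Set $\hat\omega_{t+1}$ to the empirical $p_t$-quantile of the batch, that is, its $\lceil n_tp_t\rceil$-th smallest score. A label with $\kappa_t\le0$ is skipped in this round.

All scores in the window are retained with the same probability. Given the past, the batch is therefore i.i.d. with the truncated cdf

$$H_t(x)=\frac{F(x)-F(L_t)}{F(U_t)-F(L_t)}.$$

Represent its points as $H_t^{-1}(Z_{t,i})$, where all $Z_{t,i}$ are independent and uniform on $(0,1)$. Let $B_t$ be the $\lceil n_tp_t\rceil$-th smallest of $Z_{t,1},\dots,Z_{t,n_t}$. Then $\hat\omega_{t+1}=H_t^{-1}(B_t)$, and we call $q_t=H_t^{-1}(p_t)$ the *noiseless update*. Equivalently,

$$F(\hat\omega_{t+1})=(1-B_t)F(L_t)+B_tF(U_t),\qquad F(q_t)=(1-p_t)F(L_t)+p_tF(U_t).\tag{3}$$

Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the past. Hoeffding's inequality [7] says that a binomial variable with $n$ trials exceeds its mean by at least $nr$ with probability at most $e^{-2nr^2}$, and likewise for falling short of it. If $B_t>p_t+r$, fewer than $n_tp_t$ of the uniforms lie below $p_t+r$. If $B_t<p_t-r$, at least $n_tp_t$ lie below $p_t-r$. Hence, for $r>0$,

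$$\mathbb P_t(B_t>p_t+r)\le e^{-2n_tr^2},\qquad \mathbb P_t(B_t<p_t-r)\le e^{-2n_tr^2}.\tag{4}$$

The hypotheses of [1] allow $\theta_t=\hat\omega^0_t$. The median window for label 0 is then a single point and yields no data. We therefore study convergence on the event

$$\mathcal M=\{\liminf_t\kappa_t>0\}.$$

This is a strict form of the ordering hypothesis of [1]. It holds for both labels whenever $\hat F^0_t(\theta_t)-\alpha^0$ and $\alpha^1-\hat F^1_t(\theta_t)$ eventually exceed some positive number.

## 4 Theoretical Analysis

We first identify what must change in the printed statement. Propositions 1–3 are proved in Appendix A and are not used in the proof of Theorem 1.

### 4.1 Unimodality is not enough

**Proposition 1.** *There is an instance with continuous, symmetric, unimodal location families in which $\hat\omega^0_t<\theta_t<\hat\omega^1_t$ for all $t$, $\omega^0<1$, and $\hat\omega^0_0=3$. In this instance, under either rule:*

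*(i) $q^0_0>3.9$, and $\mathbb E[\hat\omega^0_1]>3.9$ for every odd $n_0$.*

*(ii) With probability at least $1-\sum_te^{-n_t/26}$, we have $\hat\omega^0_t\ge3$ for all $t$.*

Thus both parts of [1, Theorem 3] fail, and large batches do not help. The faulty step in that proof is the inference, from unimodality, that the half of the window on the side of $\omega$ carries more true mass.

### 4.2 The effect of finite batches

**Proposition 2.** *Take the median rule, $\alpha^0=0.6$, and any odd batch size. For each of the Gaussian and Cauchy location families, there is a state with $\omega^0<\hat\omega^0_t<\theta_t<\hat\omega^1_t$ and $\mathbb E_t[\hat\omega^0_{t+1}]>\hat\omega^0_t$. In the Cauchy case, also $q^0_t>\hat\omega^0_t$.*

The Cauchy failure is again caused by shape. The Gaussian failure is caused by the bias of a sample median in a skewed window. In general, then, part (a) has to be stated for the noiseless update or on the percentile scale.

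**Proposition 3.** *Under the tail rule, suppose $\sum_t(1-\beta)^{n_t}=\infty$ for some $\beta\in(\alpha,1)$. Then, almost surely on $\mathcal M$, $\hat\omega_t$ does not converge to $\omega$.*

This excludes constant batches, and also $n_t\le c\log t$ for small $c$. The proof in [1] does let the sample size tend to infinity, although its theorem states no such condition.

### 4.3 Convergence of `active debiasing`

**Assumption 2.** Each $f_w$ is positive on $\mathcal X$, $F_w(x)$ is continuous in $w$, and one of the following holds.

- **(L)** The likelihood ratio $f_{w'}/f_w$ is strictly increasing whenever $w<w'$.
- **(S)** $f_w(x)=g(x-w)$ with $g$ even and strictly decreasing on $[0,\infty)$, $\alpha=1/2$, and the median rule is used.

Condition (L) covers Gaussians with unknown mean, all strictly log-concave location families on $\mathbb R$, and Beta distributions with either shape parameter unknown. Condition (S) covers the Gaussian, Laplace, Cauchy and other symmetric stable families at the median.

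Let $\mathcal B$ be the event that the estimates stay in some compact subset of $\mathcal X$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties for each label.*

***(a)*** *Let $\kappa_t>0$. If $\hat\omega_t<\omega$, then*

$$\hat\omega_t<q_t\le\omega.$$

*For the median rule with any odd $n_t$, we also have $F(\hat\omega_t)<\mathbb E_t[F(\hat\omega_{t+1})]\le F(\omega)$ and, under (S), $\mathbb E_t[\hat\omega_{t+1}]\ge\hat\omega_t$. If $\hat\omega_t>\omega$, all these inequalities are reversed.*

***(b)*** *If $\sum_tn_t^{-1/2}<\infty$, then $\hat\omega_t\to\omega$ almost surely on $\mathcal M$. On $\mathcal M\cap\mathcal B$, convergence holds in probability as soon as $n_t\to\infty$, and almost surely as soon as $n_t/\log t\to\infty$.*

*Proof sketch.* Suppose (L) holds and $\hat\omega_t<\omega$. The curve $R=F\circ\hat F_t^{-1}$ is strictly convex and fixes $0$ and $1$, so it lies below the diagonal. By (2) and (3),

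$$\underbrace{R(\alpha)}_{F(\hat\omega_t)}\;<\;\underbrace{(1-p_t)R(a_t)+p_tR(b_t)}_{F(q_t)}\;\le\;\underbrace{(1-p_t)a_t+p_tb_t}_{\alpha\,=\,F(\omega)}.\tag{5}$$

On compact sets away from $\omega$, the noiseless update therefore shrinks the percentile error by a fixed factor. By (3), sampling adds at most $|B_t-p_t|$, which (4) controls. The complete proof is in Appendix B.

### 4.4 Scope of the assumptions

**Shape.** Let $f$ be continuous and positive on $\mathbb R$, and let $\hat f$ be a left translate of it, so that every percentile is underestimated. For the median rule, $q_t\ge\hat\omega_t$ reads

$$R\Bigl(\frac{a+b}2\Bigr)\le\frac{R(a)+R(b)}2.$$

Requiring this at every reference level and threshold makes the continuous function $R$ convex, and hence $f/\hat f$ nondecreasing. Up to strictness, this is (L).

**Batch growth.** For Gaussians and similar families, boundedness is automatic at a rate close to the limit set by Proposition 3.

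**Proposition 4.** *For a location family on $\mathbb R$ satisfying Assumption 2 with (L), if $n_t/\log t\to\infty$, then $\hat\omega_t\to\omega$ almost surely on $\mathcal M$.*

The proof is in Appendix C.

**Margin.** By Theorem 1(a) and (3), the distance from $F(\hat\omega_t)$ to the segment joining $F(\hat\omega_0)$ and $\alpha$ grows by at most $|B_t-p_t|$ per round. Suppose the margins have a positive lower bound on a neighborhood of the rectangle spanned by the initial and true parameter pairs. Then (4) and Markov's inequality give

$$\mathbb P(\mathcal M)\ge1-C\sum_tn_t^{-1/2},$$

with $C$ independent of the batch sizes.

For example, take unit-variance Gaussians in equal proportions, with initial means $(6,9)$, true means $(7,10)$, and $(\alpha^0,\alpha^1)=(0.6,0.5)$. Throughout the rectangle, the unconstrained threshold is at least one unit from both estimated means, so the condition holds.

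## 5 Conclusion, Limitations, and Future Work

On the percentile scale, the convergence of `active debiasing` reduces to inequality (5) and a linear recursion.

**What is not proved.** Theorem 1 has stronger hypotheses than the printed statement, and it gives the literal expectation inequality of part (a) only under (S). The counterexamples show that changes of this kind are unavoidable. We do not claim that common support or the rate $\sum_tn_t^{-1/2}<\infty$ is necessary. Like the ordering hypothesis it replaces, $\mathcal M$ is a condition on the trajectory.

**Other updates.** Following [1], each update uses only the current batch. Rules that pool batches or damp their steps may avoid batch growth, and would need a separate analysis.

# Appendix

## A Proofs of Propositions 1–3

**Proof of Proposition 1.** Let $T_r(x)=(r-|x|)^+/r^2$ be the triangular density on $[-r,r]$. Put $g=0.9\,T_1+0.1\,T_{11}$, with cdf $G$. Both families consist of the translates of $g$. Take

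$$f^0=g,\qquad f^1=g(\cdot-100),\qquad(\alpha^0,\alpha^1)=(0.6,0.5),\qquad(\hat\omega^0_0,\hat\omega^1_0)=(3,100).$$

Since $G(-1)<0.05$ and $G(1)>0.95$, we have $\omega^0\in(0,1)$ and $h:=G^{-1}(0.6)-G^{-1}(0.2)<2$.

Every update is an observed score, so $\hat\omega^0_t\in(-11,11)$ and $\hat\omega^1_t\in(89,111)$ for all $t$. The estimated supports thus lie below $22$ and above $78$, respectively. Every minimizer of (1) lies between these supports, which proves the ordering. It also gives $\hat F^0_t(\theta_t)=1$. So for label 0, under either rule, $L_t=\hat\omega^0_t-h$ and $p_t=1/2$.

Suppose $\hat\omega^0_t\ge3$. Then $L_t>1$. Also $\theta_t>11$, because $\hat f^0_t$ is a right translate of $g$. Under either rule, the batch has density proportional to $11-x$ on $[L_t,11]$. Therefore

$$\hat\omega^0_{t+1}=11-(11-L_t)\sqrt{1-B_t}\;\ge\;11-10\sqrt{1-B_t}.$$

Replacing $B_0$ by $1/2$ gives $q^0_0\ge11-10/\sqrt2>3.9$. For odd $n_0$ we have $\mathbb E[B_0]=1/2$, so Jensen's inequality gives the same bound for $\mathbb E[\hat\omega^0_1]$. This proves (i).

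The display also gives $\hat\omega^0_{t+1}\ge3$ whenever $B_t\ge0.36$. By (4), $\mathbb P(B_t<0.36)\le e^{-2(0.14)^2n_t}\le e^{-n_t/26}$. Induction and a union bound prove (ii). ∎

**Proof of Proposition 2.** Let $g$ be the standard Gaussian or Cauchy density, with cdf $G$, and put $\tau=G^{-1}(0.7)$. Take equal label proportions, $\alpha^1=1/2$, and estimated centers $0$ and $2\tau$. The derivative of (1) is proportional to $g(\theta-2\tau)-g(\theta)$, so $\theta_t=\tau$. Thus $\hat\omega^0_t<\theta_t<\hat\omega^1_t$, and the label-0 window is $[0,\tau]$.

Let $Q$ be the quantile function of $g$ truncated to this window. It is strictly convex, because $g$ strictly decreases there. Since $Q(1/2)=\hat\omega^0_t$ and $\mathbb E_t[B_t]=1/2$,

$$\hat\omega^0_t<\mathbb E_t[Q(B_t)]\qquad\text{and}\qquad\hat\omega^0_t<\tfrac12\bigl(Q(0)+Q(1)\bigr)=\tau/2.$$

Let the true label-0 center be $\mu<0$, so that $\omega^0<\hat\omega^0_t$.

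In the Gaussian case, let $\mu\uparrow0$. Then $H_t^{-1}\to Q$ pointwise, and bounded convergence gives $\mathbb E_t[\hat\omega^0_{t+1}]\to\mathbb E_t[Q(B_t)]$.

In the Cauchy case, let $\mu\to-\infty$. The truncated true density tends to the uniform density on $[0,\tau]$, so both $q^0_t$ and $\mathbb E_t[\hat\omega^0_{t+1}]$ tend to $\tau/2$. In each case the limit exceeds $\hat\omega^0_t$. ∎

**Proof of Proposition 3.** Under the tail rule $F(U_t)=1$. Whenever $\kappa_t>0$, (3) therefore gives $F(\hat\omega_{t+1})\ge B_t\ge\min_iZ_{t,i}$. The events $\{\min_iZ_{t,i}>\beta\}$ are independent and have probabilities $(1-\beta)^{n_t}$. By the second Borel–Cantelli lemma, almost surely on $\mathcal M$, we have $F(\hat\omega_{t+1})>\beta>F(\omega)$ infinitely often. ∎

## B Proof of Theorem 1

Write $u_t=F(\hat\omega_t)$, $v_t=F(q_t)$, and $\Delta_t=F(U_t)-F(L_t)\le1$. Let $\xi_t=|B_t-p_t|$, with $\xi_t=0$ in skipped rounds. Whenever $\kappa_t>0$, (3) gives

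$$|u_{t+1}-v_t|=\xi_t\Delta_t.\tag{6}$$

The map $F$ is an increasing homeomorphism from $\mathcal X$ onto $(0,1)$, and $F(\omega)=\alpha$. We may therefore work with $u_t$ and $v_t$ throughout.

**Part (a).** Put $w=\hat\omega_t$. If $w=\omega$, then $v_t=\alpha$ by (2) and (3). Suppose $w<\omega$; the case $w>\omega$ is the same with the inequalities reversed. We show that $u_t<v_t\le\alpha$.

Under (L), a change of variables gives

$$R(s):=F\bigl(F_w^{-1}(s)\bigr)=\int_0^s\frac{f_\omega}{f_w}\bigl(F_w^{-1}(z)\bigr)\,dz,\qquad0\le s\le1.$$

The integrand is strictly increasing, so $R$ is strictly convex. As $R(0)=0$ and $R(1)=1$, we also have $R(s)\le s$. Together with (2), these two facts give the two inequalities of (5).

Under (S), the window is $[w-h,w+h]$ for some $h>0$, and $p_t=1/2$. Since $F\le F_w$, (2) and (3) give $v_t\le\alpha$. For $x>0$, the point $w+x$ is closer to $\omega$ than $w-x$ is, so $f(w+x)>f(w-x)$. Hence

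$$2(v_t-u_t)=\int_0^h\bigl(f(w+x)-f(w-x)\bigr)\,dx>0.$$

Both inequalities remain valid for $h=\infty$.

Now take the median rule with odd $n_t$. By symmetry $\mathbb E_t[B_t]=1/2$, so (3) gives $\mathbb E_t[u_{t+1}]=v_t$.

Under (S), the density comparison above also shows that a batch point is at least as likely to exceed $w+x$ as to fall below $w-x$. The same then holds for a majority of the batch, and so for its median. Integrating over $x>0$ gives $\mathbb E_t[\hat\omega_{t+1}-w]\ge0$.

**Part (b).** Integrating (4) gives $\mathbb E[\xi_t]\le\sqrt{\pi/(2n_t)}$. If $n_t/\log t\to\infty$, then (4) and the Borel–Cantelli lemma give $\xi_t\to0$ almost surely.

*Bounded runs converge.* Let $A_j$ be the event that $\kappa_t\ge1/j$ and $1/j\le u_t\le1-1/j$ for all $t\ge j$. These events increase to $\mathcal M\cap\mathcal B$. Fix $j$ and $\delta>0$.

The function $F(F_w^{-1}(s))$ on $\mathcal X\times[0,1]$ is continuous in each variable and monotone in $s$, hence jointly continuous. So $v_t$ is a continuous function of $(\hat\omega_t,a_t,b_t)$. The triples that satisfy the bounds in $A_j$ and $|u_t-\alpha|\ge\delta$ form a compact set; under (S), we also impose $a_t+b_t=1$.

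By Part (a), the ratio $|v_t-\alpha|/|u_t-\alpha|$ is below $1$ on this set. It is therefore at most a deterministic constant $\rho\in(0,1)$. When $|u_t-\alpha|<\delta$, Part (a) gives $|v_t-\alpha|<\delta$. Setting $z_t=(|u_t-\alpha|-\delta)^+\le1$ and using (6), we obtain in both cases

$$z_{t+1}\le\rho z_t+\xi_t\qquad\text{on }A_j,\text{ for }t\ge j.\tag{7}$$

If $\xi_t\to0$, then $\limsup z_t\le\rho\limsup z_t$, so $z_t\to0$. Since $j$ and $\delta$ are arbitrary, every run in $\mathcal M\cap\mathcal B$ with $\xi_t\to0$ converges to $\omega$.

If only $n_t\to\infty$, multiply (7) by $\mathbf 1_{A_j}$ and take expectations. The same argument gives $\mathbb E[z_t\mathbf 1_{A_j}]\to0$, and hence convergence in probability on $\mathcal M\cap\mathcal B$.

*Summable noise keeps runs bounded.* If $\sum_tn_t^{-1/2}<\infty$, then $\sum_t\xi_t<\infty$ almost surely. Fix such a run in $\mathcal M$. Choose $\kappa>0$ and $T$ such that $\xi_t<\kappa\le\kappa_t$ for all $t\ge T$.

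By (3), $v_t\ge p_t\Delta_t\ge\kappa\Delta_t$, so (6) gives $u_{t+1}\ge(1-\xi_t/\kappa)v_t$. Part (a) gives $v_t\ge\min(u_t,\alpha)$. Therefore

$$\min(u_{t+1},\alpha)\ge(1-\xi_t/\kappa)\min(u_t,\alpha).$$

The product $\prod_{t\ge T}(1-\xi_t/\kappa)$ is positive, so $\inf_tu_t>0$. The same argument for $1-u_t$, using $1-v_t\ge(1-p_t)\Delta_t\ge\kappa\Delta_t$, gives $\sup_tu_t<1$. The run thus lies in $\mathcal B$ and has $\xi_t\to0$, so it converges to $\omega$. ∎

## C Proof of Proposition 4

Fix a run with $\xi_t\to0$ and $\kappa_t\ge\kappa>0$ for all large $t$. By Appendix B, it suffices to show that this run lies in $\mathcal B$.

Let $\sigma_t(z)$ be the fraction of the window's $f_z$-mass that lies to the left of $\hat\omega_t$. It is strictly decreasing in $z$: for $z<z'$, the ratio $f_{z'}/f_z$ is smaller everywhere on the left part than on the right part. Moreover, $\sigma_t(\hat\omega_t)=p_t$ and $\sigma_t(\omega)=H_t(\hat\omega_t)$.

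By translation invariance, $p_t-\sigma_t(\hat\omega_t+1)$ is a positive continuous function of $(a_t,b_t)$ alone. It is therefore at least some $c>0$ on the compact set where the margin is at least $\kappa$.

Take $t$ so large that $\kappa_t\ge\kappa$ and $\xi_t<\min(c,F(\omega-1)/2)$. There are two cases.

- If $\hat\omega_t\le\omega-1$, then $B_t>p_t-c\ge\sigma_t(\hat\omega_t+1)\ge H_t(\hat\omega_t)$, so $u_{t+1}>u_t$.
- If $\hat\omega_t>\omega-1$, then $v_t\ge F(\omega-1)$ by Theorem 1(a), so $u_{t+1}\ge F(\omega-1)/2$ by (6).

Hence $\inf_tu_t>0$. The symmetric argument gives $\sup_tu_t<1$. ∎
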